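\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Parallel-in-time preconditioners for all-at-once systems from linear and strongly monotone subdiffusion equations with arbitrary time steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L1$ scheme for subdiffusion is normally used with variable time steps, which destroy the Toeplitz structure behind circulant preconditioners. We construct a parallel-in-time preconditioner for every time mesh with $M$ steps. It consists of a weighted Haar transform of linear cost and $M$ independent symmetric positive definite spatial solves. The spatial operators are assumed strongly monotone and Lipschitz continuous relative to one fixed matrix. They may be nonlinear and nonsymmetric, and need no regularity in time. For a fixed fractional order and fixed ellipticity constants, $\mathcal O((1+\ln\rho)\ln(1/\varepsilon))$ iterations reduce the error in a weighted energy norm by a factor $\varepsilon$, where $\rho\ge1$ bounds the growth from one time step to the next. Indefinite operators are included under a restriction on the largest step. Two variants remove the factor $1+\ln\rho$. The first keeps the linear cost and applies to coercive, time-independent linear operators. The second uses dense transforms and applies to the full nonlinear class; its convergence factor is also independent of the fractional order.
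\end{abstract}

\section{Introduction}

Transport in porous media, polymers and living cells is often slower than classical diffusion, and equations with a fractional time derivative are a standard model for it \cite{MK}. A typical problem covered by this paper is
\begin{equation}\label{pde}
\int_0^t\xi_{1-\beta}(t-s)\,\partial_su(x,s)\,ds=\nabla\cdot a(x,t,\nabla u)-b(x,t)\cdot\nabla u+g(x,t,u)\quad\text{in }\Omega\times(0,T],
\end{equation}
with a given initial value and homogeneous Dirichlet conditions. Here $0<\beta<1$ and $\xi_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$. The flux $a$ is uniformly strongly monotone and Lipschitz continuous in $\nabla u$, the drift $b$ is bounded, and $g$ is uniformly Lipschitz continuous in $u$.

The usual time discretization is the $L1$ scheme \cite{LX}. Solutions are weakly singular at $t=0$, so graded or adaptive steps are needed to attain its full order \cite{SOG,LLZ,LMZ}.

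Parallel-in-time (PinT) methods compute all time levels together from an all-at-once system. For uniform steps and a time-independent operator this system is block Toeplitz. Efficient solvers then include approximate inversion \cite{LPS}, $\alpha$-circulant iterations \cite{GW,WZ,GM} and the preconditioners of \cite{LNZ,LDH}. Less is known for variable steps. Direct diagonalization of the time matrix suffers from ill-conditioned eigenvectors \cite{GWZ}. Hu et al.\ \cite{HRG} combined multigrid waveform relaxation with hierarchical matrices on graded meshes and supported its convergence by a mode analysis. Caballero et al.\ \cite{CPS} studied a parareal method for quasilinear subdiffusion.

Our starting point is the work of Zhao, Gu and Ostermann \cite{ZGO}. They take $M_0$ graded steps followed by uniform ones, and use an $\alpha$-circulant preconditioner on the uniform part. The graded part is preconditioned by a banded triangular matrix, applied by forward substitution, and the proved iteration bound is $\lceil M_0/3\rceil$. In their experiments $M_0$ is a fixed fraction of all steps. They also treat nonstiff semilinear terms by a modified Newton method, and leave indefinite spatial matrices for future work. This raises the question whether the variable steps themselves can be treated in parallel, with one spatial solve per step in each preconditioner application and a bounded number of iterations.

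We answer this question for general meshes and for the class of operators \eqref{mono}--\eqref{lip}, which contains the Galerkin discretizations of Eq.~\eqref{pde}. Let $\tau_1,\dots,\tau_M$ be the time steps and put
\[
\rho=\max\{1,\ \tau_2/\tau_1,\ \dots,\ \tau_M/\tau_{M-1}\}.
\]
The steps may decrease arbitrarily fast and may oscillate. For the graded mesh $t_n=T(n/M)^r$, $r\ge1$, one has $\rho\le2^r-1$. Our results are as follows; the error is measured in the weighted norms specified in the theorems.
\begin{enumerate}
\item A Haar transform of linear cost and $M$ independent real shifted solves give a globally convergent iteration. The number of iterations per digit is $\mathcal O(1+\ln\rho)$, with a constant that depends only on $\beta$ and the ellipticity constants (Theorem \ref{thm:nonlin}). For indefinite operators the largest step must satisfy \eqref{step}.
\item For coercive, time-independent linear operators, a variant of the same cost has an iteration bound that does not depend on the mesh at all (Theorem \ref{thm:P2}).
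\item With dense transforms and complex shifts, the convergence factor is independent of the mesh and of $\beta$ for the full nonlinear class, again under \eqref{step} (Theorem \ref{thm:dense}).
\end{enumerate}
The main step is Theorem \ref{thm:main}. It shows that, in a suitable \emph{diagonal} inner product, the $L1$ matrix is coercive and bounded with respect to a matrix that is diagonal in a Haar basis. A diagonal inner product preserves the monotonicity of the spatial operators, which is why rough and nonlinear coefficients are allowed. To our knowledge, no mesh-independent iteration bound has been published for PinT solvers of the $L1$ scheme on general meshes.

Several ingredients have known origins. Wavelets in time were used for parabolic problems in \cite{An,VW}. Neum\"uller and Smears \cite{NS} treated the implicit Euler scheme with time-dependent self-adjoint operators under a quasi-uniformity assumption. Haar bases adapted to a measure appear in \cite{GS}, and we follow the usual multilevel pattern of an approximation estimate and a strengthened Cauchy--Schwarz inequality \cite{Os}. Our weights are a variant of the complementary convolution kernels of \cite{LLZ,LMZ}. Barrier functions like $t^{\beta-1}$ were used for the $L1$ scheme in \cite{KM}.

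Section \ref{sec2} sets up the all-at-once system. Section \ref{sec3} constructs and analyzes two Haar preconditioners. Section \ref{sec4} treats time-dependent and nonlinear operators, and Section \ref{sec5} concludes.

\section{The all-at-once system}\label{sec2}

Throughout, $C\ge1$ denotes a constant that depends only on $\beta$ and may change from line to line. We abbreviate
\[
\xi=\xi_{1-\beta},\qquad \chi(t)=-\xi'(t)=\beta\,\xi(t)/t .
\]

\subsection{The time-stepping scheme}

Let $0=t_0<\dots<t_M=T$ and $\tau_n=t_n-t_{n-1}$, with extreme values $\tau_{\min}$ and $\tau_{\max}$. The $L1$ formula is
\[
\delta_t^\beta u^n=\sum_{j=1}^na_{nj}(u^j-u^{j-1})=\sum_{j=0}^{n-1}q_{nj}(u^n-u^j),\qquad
a_{nj}=\frac1{\tau_j}\int_{t_{j-1}}^{t_j}\xi(t_n-t)\,dt,
\]
where $q_{nj}=a_{n,j+1}-a_{nj}$ and $a_{n0}=0$. The integrand increases with $t$, so its mean over $(t_{j-1},t_j)$ is at most its mean over $(t_{j-1},t_n)$. Thus
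\begin{equation}\label{abound}
\xi(t_n-t_{j-1})\le a_{nj}\le\xi(t_n-t_{j-1})/(1-\beta).
\end{equation}
Let $\varphi_0,\dots,\varphi_M$ be the piecewise linear hat functions, with $\varphi_0=1$ on $(-\infty,0]$. Integration by parts gives
\begin{equation}\label{qhat}
q_{nj}=\int_{-\infty}^{t_n}\varphi_j(t)\chi(t_n-t)\,dt\ge0,\qquad0\le j<n.
\end{equation}
On $(t_{j-1},t_j)$ we have $\chi(t_n-t)\le\chi(t_n-t_j)$. On $(t_j,t_{j+1})$ we have $\varphi_j(t)\le(t_n-t)/(t_n-t_j)$. Together with \eqref{abound}, this yields
\begin{equation}\label{qbound}
q_{nj}\le C(\tau_j+\tau_{j+1})(t_n-t_j)^{-1-\beta},\qquad1\le j<n.
\end{equation}

The fully discrete scheme is
\begin{equation}\label{scheme}
\delta_t^\beta u^n+F_n(u^n)=0,\qquad1\le n\le M,
\end{equation}
where $u^0\in\mathbb R^N$ is given and $F_n:\mathbb R^N\to\mathbb R^N$ includes the source term. Write $|x|_S^2=x^TSx$. We assume that there are a symmetric positive definite matrix $L$ and constants $0<\mu\le1\le\Lambda$, $\omega\ge0$ such that
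\begin{align}
(x-y)^T(F_n(x)-F_n(y))&\ge\mu|x-y|_L^2-\omega|x-y|^2,\label{mono}\\
|z^T(F_n(x)-F_n(y))|&\le\Lambda\,|x-y|_{L+\omega I}\,|z|_{L+\omega I}\label{lip}
\end{align}
for all $n,x,y,z$. No other relation between different $F_n$ is required. For a Galerkin discretization of Eq.~\eqref{pde}, written in an $L^2$-orthonormal basis, $L$ is the discrete negative Laplacian and the constants do not depend on the spatial mesh. In a nodal basis the spatial identity is replaced by the mass matrix.

Put $h_0=\min\{T,(32\,\Gamma(1-\beta)\,\omega)^{-1/\beta}\}$, so that $\xi(h_0)\ge32\omega$. We assume throughout that
\begin{equation}\label{step}
\tau_{\max}\le h_0 .
\end{equation}
For $\omega=0$ we have $h_0=T$, and this is no restriction. For $\omega>0$, a bound on $\omega\tau_{\max}^\beta$ is needed in general even for the solvability of \eqref{scheme}.

\subsection{The all-at-once form}

Let $A\in\mathbb R^{M\times M}$ be lower triangular with $A_{nn}=a_{nn}$ and $A_{nj}=-q_{nj}$ for $j<n$. Stack the vectors $u^n$, $F_n(u^n)$ and $a_{n1}u^0$ into $\bm u$, $\bm F(\bm u)$ and $\bm\eta$. Then \eqref{scheme} becomes
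\begin{equation}\label{aao}
\mathcal G(\bm u):=(A\otimes I)\bm u+\bm F(\bm u)-\bm\eta=\bm0 .
\end{equation}
For $v\in\mathbb R^M$ we always set $v_0=0$. By \eqref{qhat},
\begin{equation}\label{march}
(Av)_n=\int_{-\infty}^{t_n}\big(v_n-V(t)\big)\chi(t_n-t)\,dt,\qquad V=\sum_jv_j\varphi_j .
\end{equation}

\section{Two Haar preconditioners and their analysis}\label{sec3}

Eigenvalues alone do not control the convergence for these nonnormal systems. We use the following standard estimate for the extragradient method \cite{Ko,Ts}.

\begin{lemma}\label{lem:eg}
Let $G$ map a finite-dimensional real Hilbert space into itself, with
\[
(Gu-Gv,u-v)\ge\gamma_1\|u-v\|^2,\qquad\|Gu-Gv\|\le\gamma_2\|u-v\|,\qquad\gamma_1>0 .
\]
Then $G$ has a unique zero $u^*$. For $0<\theta\le1/(2\gamma_2)$ and $u^+=u-\theta G(u-\theta Gu)$,
\[
\|u^+-u^*\|^2\le\big(1-\tfrac34\theta\gamma_1\big)\|u-u^*\|^2 .
\]
If $G$ is affine, each cycle of GMRES in this inner product, restarted after two steps, multiplies the squared residual by at most $1-3\gamma_1/(8\gamma_2)$.
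\end{lemma}
\pf The map $I-(\gamma_1/\gamma_2^2)G$ is a contraction, which gives $u^*$. With $v=u-\theta Gu$,
\begin{align*}
\|u^+-u^*\|^2&=\|u-u^*\|^2-2\theta(Gv,v-u^*)+\theta^2\|Gv-Gu\|^2-\|u-v\|^2\\
&\le\|u-u^*\|^2-2\theta\gamma_1\|v-u^*\|^2-\tfrac34\|u-v\|^2 .
\end{align*}
Now use $2\theta\gamma_1\le1$ and $\|v-u^*\|^2+\|u-v\|^2\ge\frac12\|u-u^*\|^2$. For affine $G$ with linear part $G'$, this bounds the norm of the residual polynomial $I-\theta G'+\theta^2G'^2$.\eop

\subsection{A weighted Haar preconditioner}\label{sec31}

\textbf{Weights.} Define $w\in\mathbb R^M$ by the scalar triangular system
\begin{equation}\label{wdef}
(A^T-4\omega I)w=s,\qquad s_j=\int_0^T\varphi_j(t)\,\xi(T-t)\,dt .
\end{equation}
Since $a_{jj}\ge\xi(h_0)>4\omega$, back substitution shows that all $w_j$ are positive. We write $\langle u,v\rangle_w=\sum_nw_nu_nv_n$ and $\|\cdot\|_w$ for its norm, and use the same notation for vector-valued sequences.

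\medskip\noindent\textbf{Partitions.} An index interval $\{p+1,\dots,m\}$ is denoted by $K=(p,m]$. Its length is $|K|=t_m-t_p$ and its weight is $w(K)=\sum_{n\in K}w_n$. Let $h_i=2^{-i}h_0$, and let $J\ge0$ be minimal with $h_J\le\tau_{\min}$.

We construct partitions $\Pi_J,\dots,\Pi_0$ of $\{0,\dots,M\}$ into blocks of consecutive indices. The block containing $0$ is called \emph{initial}. The partition $\Pi_J$ consists of singletons. To obtain $\Pi_{i-1}$, consider each maximal run of consecutive non-initial blocks of $\Pi_i$ of length less than $h_{i-1}$. Merge these blocks in pairs, starting from the left. If one block remains, merge it with the block that is now on its left. Then
\begin{equation}\label{part}
\begin{split}
&|t_n-t_j|\le3h_i\quad\text{if $n$ and $j$ lie in the same block of }\Pi_i,\\
&h_i\le|K|\le4h_0\quad\text{for every non-initial }K\in\Pi_i .
\end{split}
\end{equation}
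Indeed, a merged pair has length between $h_{i-1}$ and $2h_{i-1}$, and each block absorbs at most one remaining block, of length less than $h_{i-1}$. Induction gives the first line and the lower bound. The upper bound follows from $|K|\le\tau_{\max}+3h_i$.

\medskip\noindent\textbf{The preconditioner.} Let $V_i\subset\mathbb R^M$ consist of the vectors that are constant on the blocks of $\Pi_i$ and zero on the initial block. Let $E_i$ be the $w$-orthogonal projection onto $V_i$, and $E_{-1}=0$. We define
\begin{equation}\label{P1}
D=\sum_{i=0}^Jh_i^{-\beta}(E_i-E_{i-1}),\qquad P_1=D\otimes I+I\otimes L,\qquad\|u\|_D^2=\langle Du,u\rangle_w .
\end{equation}
The eigenvectors of $D$ are explicit. A merge of two non-initial blocks $K',K$ in the passage from $\Pi_i$ to $\Pi_{i-1}$ gives the eigenvector $\bm1_K/w(K)-\bm1_{K'}/w(K')$. A merge of $K$ into the initial block gives $\bm1_K$. In both cases the eigenvalue is $h_i^{-\beta}$. The indicators of the non-initial blocks of $\Pi_0$ have eigenvalue $h_0^{-\beta}$.

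After normalization these vectors are the columns of a matrix $\Psi$ with $\Psi^TW\Psi=I$, where $W=\mathrm{diag}(w)$. If $d_1,\dots,d_M$ are their eigenvalues, $\bm z=P_1^{-1}\bm v$ is computed in three steps:
\begin{equation}\label{steps}
\begin{cases}
\bm z_1=(\Psi^TW\otimes I)\bm v,&\text{Step-(a)},\\
(d_kI+L)\bm z_{2,k}=\bm z_{1,k},\quad1\le k\le M,&\text{Step-(b)},\\
\bm z=(\Psi\otimes I)\bm z_2,&\text{Step-(c)}.
\end{cases}
\end{equation}

\begin{remark}\label{rem:cost}
Each column of $\Psi$ combines at most two indicators of index intervals. With prefix sums, Steps (a) and (c) therefore take $\mathcal O(MN)$ operations and parallel depth $\mathcal O(\log M)$. The $M$ systems in Step-(b) are independent and contain at most $2+\log_2(T/\tau_{\min})$ different matrices. The weights and partitions are computed once, at a cost independent of $N$.
\end{remark}

For the analysis, put $c_{nj}=w_nq_{nj}$ for $0\le j<n$. It is helpful to regard $c_{nj}$ as a flow from node $n$ to the earlier node $j$. By \eqref{wdef}, outflow and inflow balance:
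\begin{equation}\label{bal}
\sum_{l<j}c_{jl}=w_ja_{jj}=s_j+4\omega w_j+\sum_{n>j}c_{nj},\qquad1\le j\le M .
\end{equation}
The flow out of $K=(p,m]$ is
\begin{equation}\label{Phi}
\Phi(K)=\sum_{n\in K}\sum_{j\le p}c_{nj}=\sum_{n\in K}w_na_{n,p+1}\ge\xi(|K|)\,w(K).
\end{equation}
If $v_j=0$ for $j\le p$, then \eqref{bal} gives
\begin{equation}\label{green}
\sum_{n\in K}w_n(Av)_n=\sum_{j\in K}e_jv_j,\qquad e_j=s_j+4\omega w_j+\sum_{n>m}c_{nj}\ge0 .
\end{equation}
Taking $v=\bm1_K$ shows that $\sum_{j\in K}e_j=\Phi(K)$. Since $\xi(4h_0)\ge8\omega$, \eqref{Phi} also implies
\begin{equation}\label{half}
4\omega\,w(K)\le\tfrac12\Phi(K)\qquad\text{if }|K|\le4h_0 .
\end{equation}

We first show that the density $w_j/\tau_j$ dominates its averages over later times.

\begin{lemma}\label{lem:w}
For every interval $K=(j-1,m]$,
\[
\frac{w_j}{\tau_j}\ge\frac{\beta(1-\beta)}2\,\frac{w(K)}{|K|}.
\]
Moreover, $w_j\ge\beta\tau_j/4$ and $\sum_nw_n\le2^{\lceil T/h_0\rceil}T/(1-\beta)$.
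\end{lemma}
\pf Let $U(t)=\frac\beta2\big((t-t_{j-1})/\tau_j\big)^{\beta-1}$ for $t>t_{j-1}$, and $U=0$ otherwise. Since $\xi*U$ is constant for $t>t_{j-1}$, its derivative vanishes there:
\[
\int_{-\infty}^t\big(U(t)-U(y)\big)\chi(t-y)\,dy=0 .
\]
Put $v_n=0$ for $n<j$, $v_j=1$, and $v_n=U(t_n)$ for $n>j$. By convexity of $U$, the interpolant satisfies $V\ge U$ on $[t_j,T]$. On $(t_{j-1},t_j)$ the function $V-U$ is increasing and has mean zero. Hence \eqref{march} and Chebyshev's integral inequality give, for $n>j$,
\[
(Av)_n=-\int_{t_{j-1}}^{t_n}(V-U)(t)\,\chi(t_n-t)\,dt\le0 .
\]
Now \eqref{green} yields $w_ja_{jj}\ge\frac\beta2(\tau_j/|K|)^{1-\beta}\Phi(K)$, that is,
\[
w_j/\tau_j\ge\tfrac\beta2\,\Phi(K)/\xi_{2-\beta}(|K|).
\]
The first claim follows from \eqref{Phi}. For the second, take $m=M$. The function $\sum_{n\ge j}\varphi_n$ is nondecreasing on $(t_{j-1},T)$ and has mean at least $\frac12$ there. Thus $\Phi(K)\ge\sum_{n\ge j}s_n\ge\frac12\xi_{2-\beta}(|K|)$.

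For the last claim, cut $(0,M]$ into at most $\lceil T/h_0\rceil$ intervals of length at most $2h_0$. Put $Z_p=\Phi((p,M])=\sum_{j>p}(s_j+4\omega w_j)$. For one of these intervals $K=(p,m]$, \eqref{half} and $\Phi(K)\le Z_p$ give $Z_p\le2(Z_m+\sum_{j\in K}s_j)$. Therefore
\[
\xi(T)\sum_nw_n\le Z_0\le2^{\lceil T/h_0\rceil}\xi_{2-\beta}(T),
\]
which completes the proof.\eop

The next lemma shows that only a small part of the flow out of an interval starts near its left end. Put
\[
\Phi_p(x)=\sum_{n:\ 0<t_n-t_p\le x}w_na_{n,p+1},\qquad
\vartheta=\frac{1-\beta}8,\qquad\alpha=\frac{\vartheta}{\ln((1+\rho)/\vartheta)} .
\]
Note that $\alpha\le1-\beta$ and $1/\alpha\le C(1+\ln\rho)$.

\begin{lemma}\label{lem:flux}
If $|K|\le4h_0$, then $\Phi(K)\le C|K|^{-\beta}w(K)$. If $0<x\le H\le\min\{h_0,T-t_p\}$, then
\[
\Phi_p(x)\le2(x/H)^\alpha\,\Phi_p(H).
\]
\end{lemma}
\pf Let $K=(p,m]$ with $|K|\le4h_0$, and take $v_n=(t_n-t_p)_+$ in \eqref{green}. Then $(Av)_n=\xi_{2-\beta}(t_n-t_p)$ on $K$. With $t_{M+1}=T$, \eqref{qhat} gives
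\[
e_j^0:=e_j-4\omega w_j=\int_{t_p}^{t_{m+1}}\varphi_j\nu\,dt,\qquad\nu(t)=\xi(T-t)+\sum_{n>m}w_n\chi(t_n-t).
\]
The function $\nu$ is increasing. Using this and then \eqref{half}, we obtain
\[
\sum_{j\in K}e_j^0v_j=\int_{t_p}^{t_m}(t-t_p)\nu\,dt+|K|\int_{t_m}^{t_{m+1}}\varphi_m\nu\,dt
\ge\frac{|K|}2\sum_{j\in K}e_j^0\ge\frac{|K|}4\Phi(K).
\]
Consequently,
\begin{equation}\label{ramp}
\sum_{n\in K}w_n\,\xi_{2-\beta}(t_n-t_p)\ge\tfrac14|K|\,\Phi(K),
\end{equation}
which implies the first claim.

By \eqref{abound}, $\xi_{2-\beta}(t_n-t_p)\le(t_n-t_p)a_{n,p+1}/(1-\beta)$. So \eqref{ramp} also gives
\[
2\vartheta\,\Phi(K)\le\sum_{n\in K}w_na_{n,p+1}\frac{t_n-t_p}{|K|}\le\vartheta\,\Phi(K)+\Phi(K)-\Phi_p(\vartheta|K|).
\]
Apply this to $K=\{n:0<t_n-t_p\le y\}$, where $y\le H$. If $K$ is not empty, then $y\le(1+\rho)|K|$, because either $m=M$ or $y<|K|+\tau_{m+1}\le|K|+\rho\tau_m$. Hence
\[
\Phi_p\big(\vartheta y/(1+\rho)\big)\le(1-\vartheta)\,\Phi_p(y),
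\]
and this is trivial if $K$ is empty. Iterating it $\lfloor\ln(H/x)/\ln((1+\rho)/\vartheta)\rfloor$ times from $y=H$ proves the second claim.\eop

We can now bound the interaction between two levels.

\begin{lemma}\label{lem:cs}
Let $f\in V_i$ and $g\in V_l$ with $i\le l$. Then
\[
|\langle Af,g\rangle_w|+|\langle Ag,f\rangle_w|\le C\,\epsilon_{l-i}\,(h_ih_l)^{-\beta/2}\|f\|_w\|g\|_w,
\]
where $\epsilon_k=2^{-\alpha k/4}+\min\{1,\rho^{1/2}2^{-\beta k/4}\}$.
\end{lemma}
\pf Write $H=h_i$, $h=h_l$ and $x=\sqrt{hH}$. Let $X$ be the set of pairs $(n,j)$, $0\le j<n$, that lie in different blocks of $\Pi_i$. By the definition of $A$ and \eqref{bal},
\begin{align*}
\langle Af,g\rangle_w&=\sum_Xc_{nj}(f_n-f_j)g_n,\\
\langle Ag,f\rangle_w&=\sum_Xc_{nj}(f_j-f_n)g_j+\sum_js_jf_jg_j+4\omega\langle f,g\rangle_w .
\end{align*}
The last term obeys the claimed bound, since $\omega\le H^{-\beta}=(h/H)^{\beta/2}(hH)^{-\beta/2}$. For the other terms put
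\[
Q(z)=\sum_Xc_{nj}(z_n^2+z_j^2)+\sum_js_jz_j^2=Q_{\rm sh}(z)+Q_{\rm lo}(z).
\]
Here the short part $Q_{\rm sh}$ contains the pairs with $t_n-t_j\le x$ and the terms $s_j$ with $T-t_{j-1}\le x$. The long part $Q_{\rm lo}$ contains the rest. By the Cauchy--Schwarz inequality it suffices to bound
\begin{equation}\label{goal}
Q_{\rm sh}(f)^{1/2}Q(g)^{1/2}+Q(f)^{1/2}Q_{\rm lo}(g)^{1/2}.
\end{equation}

\emph{All terms.} The flow out of a non-initial block $K$ equals $\Phi(K)$. The flow into it, together with $\sum_{j\in K}s_j$, is at most $\Phi(K)$. Pairs in $X$ also lie in different blocks of $\Pi_l$. Thus Lemma \ref{lem:flux} and \eqref{part} give
\begin{equation}\label{Qall}
Q(f)\le CH^{-\beta}\|f\|_w^2,\qquad Q(g)\le Ch^{-\beta}\|g\|_w^2 .
\end{equation}

\emph{Long terms.} For fixed $n$, the sum of $q_{nj}$ over $t_n-t_j>x$ telescopes, and is at most $Cx^{-\beta}$ by \eqref{abound}. For fixed $j\ge1$ we claim that
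\[
\sum_{n:\ t_n-t_j>x}c_{nj}\le C\rho\,x^{-\beta}w_j .
\]
If $\tau_j\ge x$, the sum is at most $w_ja_{jj}$ by \eqref{bal}, and the claim follows. If $\tau_j<x$, Lemma \ref{lem:w} shows that the nodes with $2^kx<t_n-t_j\le2^{k+1}x$ have total weight at most $C2^kx\,w_j/\tau_j$. For these nodes $q_{nj}\le C\rho\tau_j(2^kx)^{-1-\beta}$ by \eqref{qbound}. Summing over $k\ge0$ proves the claim.

If $T-t_{j-1}>x$, the argument for \eqref{abound} gives $s_j\le C(\tau_j+\tau_{j+1})x^{-\beta}$, with $\tau_{M+1}=0$. This is at most $C\rho x^{-\beta}w_j$ by Lemma \ref{lem:w}. Hence $Q_{\rm lo}(g)\le C\rho x^{-\beta}\|g\|_w^2$. Together with \eqref{Qall},
\begin{equation}\label{Qlong}
Q_{\rm lo}(g)\le C\min\{1,\rho(h/H)^{\beta/2}\}\,h^{-\beta}\|g\|_w^2 .
\end{equation}

\emph{Short terms.} Non-initial blocks of $\Pi_i$ have length at least $H\ge x$. So a short pair leads from a non-initial block $K=(p,m]$ into the block $K'$ that precedes it. The sum of $c_{nj}$ over these pairs is at most
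\[
\Phi_p(x)\le2(x/H)^\alpha\Phi_p(H).
\]
Clearly $\Phi_p(H)\le\Phi(K)$. If $K'$ is initial, then $f=0$ on $K'$. Otherwise let $K'=(p',p]$, and let $n$ satisfy $0<y:=t_n-t_p\le H$. Since $|K'|\ge y$,
\[
a_{n,p'+1}\le\frac1{|K'|}\int_y^{y+|K'|}\xi(t)\,dt\le\kappa_\beta\,\xi(y)\le\kappa_\beta\,a_{n,p+1},\qquad\kappa_\beta=\int_1^2t^{-\beta}dt<1 .
\]
The flow from $n$ into $K'$ is $w_n(a_{n,p+1}-a_{n,p'+1})$. Summing over these $n$ gives $(1-\kappa_\beta)\Phi_p(H)\le\Phi(K')$.

The short terms $s_j$ belong to the last block $K$, which we may assume to be non-initial. Their sum is at most $\xi_{2-\beta}(x)\le C(x/H)^\alpha H^{-\beta}w(K)$, because $w(K)\ge\beta H/4$ and $\alpha\le1-\beta$. Using $\Phi(K)\le CH^{-\beta}w(K)$ for every non-initial block, we arrive at
\begin{equation}\label{Qshort}
Q_{\rm sh}(f)\le C(h/H)^{\alpha/2}H^{-\beta}\|f\|_w^2 .
\end{equation}
Inserting \eqref{Qall}--\eqref{Qshort} into \eqref{goal} completes the proof.\eop

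\begin{theorem}\label{thm:main}
Let $0<\beta<1$. For every mesh satisfying \eqref{step} and all $u,v\in\mathbb R^M$,
\[
\langle(A-\omega I)u,u\rangle_w\ge C^{-1}\|u\|_D^2,\qquad|\langle Au,v\rangle_w|\le C(1+\ln\rho)\,\|u\|_D\|v\|_D .
\]
\end{theorem}
\pf Decompose $u=\sum_iu^{[i]}$ with $u^{[i]}=(E_i-E_{i-1})u\in V_i$, and likewise $v$. Then $\|u\|_D^2=\sum_ih_i^{-\beta}\|u^{[i]}\|_w^2$. Since $\sum_{k\ge0}\epsilon_k\le C(1+\ln\rho)$, Lemma \ref{lem:cs} and Young's convolution inequality give the upper bound.

For the lower bound, \eqref{bal} yields
\begin{equation}\label{energy}
\langle Au,u\rangle_w=\tfrac12\mathcal E(u)+\tfrac12\sum_js_ju_j^2+2\omega\|u\|_w^2,\qquad\mathcal E(u)=\sum_{n>j\ge0}c_{nj}(u_n-u_j)^2 .
\end{equation}
The terms with $j=0$ show that $\mathcal E(u)\ge\xi(T)\|u\|_w^2$. By the definition of $h_0$, it follows that
\[
h_0^{-\beta}\|u\|_w^2\le C\big(\mathcal E(u)+\omega\|u\|_w^2\big).
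\]
Let $U=\sum_ju_j\varphi_j$. By \eqref{qhat} and Jensen's inequality,
\[
\mathcal E(u)\ge\sum_nw_n\int_{-\infty}^{t_n}\big(u_n-U(t)\big)^2\chi(t_n-t)\,dt .
\]
Let $K$ be a block of $\Pi_i$ and $t_*$ its first node. For $t\in(t_*-h_i,t_*)$ we have, summing over $n\ge1$,
\[
\sum_{n\in K}w_n\big(u_n-(E_iu)_n\big)^2\le\sum_{n\in K}w_n\big(u_n-U(t)\big)^2 .
\]
Indeed, $E_iu$ is the best constant on a non-initial block, while on the initial block both $E_iu$ and $U(t)$ vanish. Averaging over $t$ and using \eqref{part}, we get
\[
\|u-E_iu\|_w^2\le\sum_n\frac{w_n}{h_i}\int_{t_n-4h_i}^{t_n}\big(u_n-U(t)\big)^2dt .
\]
Since $\sum_{i:\,4h_i\ge y}h_i^{-1-\beta}\le C\chi(y)$, we conclude that
\begin{equation}\label{jack}
\|u\|_D^2\le h_0^{-\beta}\|u\|_w^2+2\sum_{i=0}^{J-1}h_i^{-\beta}\|u-E_iu\|_w^2\le C\big(\mathcal E(u)+\omega\|u\|_w^2\big).
\end{equation}
Together with \eqref{energy}, this completes the proof.\eop

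\begin{remark}
The logarithm is sharp for this choice of $w$ and $D$. Take $\omega=0$, $t_n=1-2^{-n}$ for $n\le m$, and $t_{m+1}=T=2$, so that $\rho=2^m+1$. Let $u_n=n$ for $n\le m$ and $u_{m+1}=0$. For $n\le m$ we have $w_n\le C2^{-\beta n}$, since $w_na_{nn}\le\sum_js_j$. For $i\ge5$, only nodes with $i-4\le n\le m$ can share a block of $\Pi_i$. The first inequality in \eqref{jack} thus gives $\|u\|_D^2\le Cm$. On the other hand, $\langle Au,u\rangle_w\ge\frac12c_{m+1,m}m^2\ge m^2/C$.
\end{remark}

The resulting iteration bounds for $P_1$, in the linear as well as the nonlinear case, are given in Theorem \ref{thm:nonlin}.

\subsection{A preconditioner for time-independent linear operators}

In this subsection $F_n(x)=-Bx-f^n$ with a fixed, possibly nonsymmetric matrix $B$, and $\omega=0$. The matrix of \eqref{aao} is $\mathcal M=A\otimes I-I\otimes B$, as in \cite{ZGO}.

Define the difference matrix $\partial$ by $(\partial u)_n=(u_n-u_{n-1})/\tau_n$. Let $\tilde E_i$ and $\tilde D$ be defined as in \eqref{P1}, with the same partitions but with the weights $\tau_n$ in place of $w_n$. Our second preconditioner and its inner product are
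\[
P_2=(\partial^{-1}\tilde D\,\partial)\otimes I+I\otimes L,\qquad
(\bm u,\bm v)_{P_2}=\big\langle(\tilde D\otimes I+I\otimes L)\,\partial\bm u,\partial\bm v\big\rangle_\tau ,
\]
where $\partial$ acts on the time index. Applying $P_2^{-1}$ adds one differencing and one prefix sum to \eqref{steps}, so Remark \ref{rem:cost} still holds.

The analysis rests on the fact that $\partial A\partial^{-1}$ is, on every mesh, the Galerkin matrix of the fractional derivative for piecewise constants. On uniform meshes this is the known coincidence of the $L1$ scheme with the lowest-order discontinuous Galerkin method (see, e.g., \cite{JLZ}).

\begin{theorem}\label{thm:P2}
Let $0<\beta<1$, and let $-B$ satisfy \eqref{mono}--\eqref{lip} with $\omega=0$. On every time mesh,
\[
(P_2^{-1}\mathcal M\bm u,\bm u)_{P_2}\ge\frac\mu C\|\bm u\|_{P_2}^2,\qquad\|P_2^{-1}\mathcal M\bm u\|_{P_2}\le C\Lambda\|\bm u\|_{P_2}.
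\]
Hence GMRES in this inner product, even when restarted after every two steps, reduces the residual by a factor $\varepsilon\le1/2$ in at most $C(\Lambda/\mu)\ln(1/\varepsilon)$ iterations.
\end{theorem}
\pf Identify $v\in\mathbb R^M$ with the step function that equals $v_n$ on $(t_{n-1},t_n]$ and vanishes outside $(0,T]$. Then $\|v\|_\tau$ is its $L^2(\mathbb R)$ norm $\|v\|$. If $v=\partial u$, then $(Au)_n=(\xi*v)(t_n)$. For $\tilde A=\partial A\partial^{-1}$ we therefore have
\begin{align*}
\langle\tilde Av,z\rangle_\tau=\int_0^Tz\,(\xi*v)'\,dt
&=\int_0^\infty\!\!\int_{\mathbb R}z(t)\big(v(t)-v(t-x)\big)\,dt\,\chi(x)\,dx\\
&=\frac1{2\pi}\int_{\mathbb R}(\mathrm i\zeta)^\beta\,\hat v\,\overline{\hat z}\,d\zeta .
\end{align*}
It follows that
\[
[v]^2:=\langle\tilde Av,v\rangle_\tau=\frac12\int_0^\infty\|v-v(\cdot-x)\|^2\chi(x)\,dx,\qquad
|\langle\tilde Av,z\rangle_\tau|\le\frac{[v]\,[z]}{\cos(\beta\pi/2)} .
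\]
We show that
\begin{equation}\label{equiv}
C^{-1}\langle\tilde Dv,v\rangle_\tau\le[v]^2\le C\langle\tilde Dv,v\rangle_\tau .
\end{equation}

For the lower bound, compare $v$ on a block $(p,m]\in\Pi_i$ with the constants $v(y)$, where $y$ ranges over an interval of length $h_i$. If $\tau_{p+1}\ge h_i$, take $y\in(t_{p+1}-h_i,t_{p+1})$; the first cell then contributes nothing. If $\tau_{p+1}<h_i$, take $y\in(t_p-h_i,t_p)$. For the initial block take $y\in(-h_i,0)$. By \eqref{part}, every contributing $t$ satisfies $0<t-y<5h_i$. Thus
\[
\|v-\tilde E_iv\|^2\le\frac1{h_i}\int_0^{5h_i}\|v-v(\cdot-x)\|^2dx .
\]
The range $x\ge T$ in the definition of $[v]$ gives $T^{-\beta}\|v\|^2\le C[v]^2$. Summing as in \eqref{jack} proves the lower bound.

For the upper bound, let $v^{[i]}=(\tilde E_i-\tilde E_{i-1})v$. This function is constant on intervals of length at least $h_i$, so
\[
\|v^{[i]}-v^{[i]}(\cdot-x)\|\le2\min\{1,x/h_i\}^{1/2}\|v^{[i]}\| .
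\]
Fix $\sigma$ with $\beta/2<\sigma<\min\{\beta,1/2\}$. For $i\le l$, use $\min\{1,x/h_i\}^{1/2}\le(x/h_i)^\sigma$ to obtain
\[
\int_0^\infty\min\{1,x/h_i\}^{1/2}\min\{1,x/h_l\}^{1/2}\chi(x)\,dx\le C\,2^{-(\sigma-\beta/2)(l-i)}(h_ih_l)^{-\beta/2}.
\]
The triangle inequality and Young's convolution inequality complete the proof of \eqref{equiv}.

Finally, $\partial\otimes I$ commutes with $I\otimes B$ and $I\otimes L$. Therefore
\[
(P_2^{-1}\mathcal M\bm u,\bm v)_{P_2}=\big\langle(\tilde A\otimes I-I\otimes B)\,\partial\bm u,\partial\bm v\big\rangle_\tau .
\]
Apply the scalar estimates to each spatial component, and \eqref{mono}--\eqref{lip} to each time level. This gives the two inequalities of the theorem. Lemma \ref{lem:eg} gives the iteration bound.\eop

\section{Extension to time-dependent and nonlinear operators}\label{sec4}

We return to the general system \eqref{aao}. No linearization is needed. From any $\bm u^{(0)}$ we iterate
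\begin{equation}\label{iter}
\bm v^{(k)}=\bm u^{(k)}-\theta P_1^{-1}\mathcal G(\bm u^{(k)}),\qquad
\bm u^{(k+1)}=\bm u^{(k)}-\theta P_1^{-1}\mathcal G(\bm v^{(k)}).
\end{equation}
The evaluations of $F_1,\dots,F_M$ are independent, as are the solves in \eqref{steps}. Put
\[
\|\bm e\|_{P_1}^2=\langle P_1\bm e,\bm e\rangle_w,\qquad\|\bm e\|_\infty=\max_n|e^n|_{L+T^{-\beta}I}.
\]

\begin{theorem}\label{thm:nonlin}
Let $0<\beta<1$ and assume \eqref{mono}--\eqref{step}. There is a constant $C_\beta$, depending only on $\beta$, such that the following holds with
\[
\gamma_1=\mu/C_\beta,\qquad\gamma_2=C_\beta(\Lambda+\ln\rho),\qquad\theta=1/(2\gamma_2).
\]
Eq.~\eqref{aao} has a unique solution $\bm u$, and for every initial guess the iterates \eqref{iter} satisfy
\[
\|\bm u^{(k)}-\bm u\|_{P_1}\le\Big(1-\frac{3\gamma_1}{8\gamma_2}\Big)^{k/2}\|\bm u^{(0)}-\bm u\|_{P_1}.
\]
If all $F_n$ are affine, the same factor bounds the reduction of the preconditioned residual by $2k$ steps of GMRES in the $P_1$ inner product, with or without restarts after every two steps. For $\varepsilon\le1/2$, the iterates \eqref{iter} satisfy $\|\bm u^{(k)}-\bm u\|_\infty\le\varepsilon\|\bm u^{(0)}-\bm u\|_\infty$ as soon as
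\[
k\ge C\,\frac{\Lambda+\ln\rho}\mu\Big(\ln\frac{T}{\varepsilon\,\tau_{\min}}+\omega^{1/\beta}T\Big).
\]
\end{theorem}
\pf Let $\bm e=\bm y-\bm y'$. Apply Theorem \ref{thm:main} to each spatial component, and multiply \eqref{mono} by $w_n$ and sum over $n$. This gives
\[
\langle\mathcal G(\bm y)-\mathcal G(\bm y'),\bm e\rangle_w\ge\big\langle((A-\omega I)\otimes I)\bm e,\bm e\big\rangle_w+\mu\sum_nw_n|e^n|_L^2\ge\gamma_1\|\bm e\|_{P_1}^2 .
\]
All eigenvalues of $D$ are at least $h_0^{-\beta}\ge\omega$. Hence \eqref{lip} and the upper bound of Theorem \ref{thm:main} give
\[
|\langle\mathcal G(\bm y)-\mathcal G(\bm y'),\bm z\rangle_w|\le\big(C(1+\ln\rho)+\Lambda\big)\|\bm e\|_{P_1}\|\bm z\|_{P_1}.
\]
So Lemma \ref{lem:eg} applies to $G=P_1^{-1}\mathcal G$ in the $P_1$ inner product.

The eigenvalues of $D$ lie between $T^{-\beta}$ and $2\tau_{\min}^{-\beta}$. By Lemma \ref{lem:w},
\[
\frac{\beta\tau_{\min}}4\|\bm e\|_\infty^2\le\|\bm e\|_{P_1}^2\le\frac{2^{1+\lceil T/h_0\rceil}\,T}{1-\beta}\Big(\frac T{\tau_{\min}}\Big)^\beta\|\bm e\|_\infty^2 .
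\]
Since $T/h_0\le1+C\omega^{1/\beta}T$, the last claim follows.\eop

In particular, on a fully graded mesh with exponent $r$ the number of iterations per digit in the $P_1$ norm is at most $C(\Lambda+r)/\mu$, whatever the values of $M$ and $N$. No uniform part of the mesh is needed.

\begin{remark}
The matrices $(d_kI+L)^{-1}$ in Step-(b) may be replaced by symmetric positive definite approximations that are uniformly spectrally equivalent to them, such as suitable multigrid cycles. This replaces $\|\cdot\|_{P_1}$ by an equivalent norm, so $\gamma_1$ and $\gamma_2$ change only by the equivalence constants.
\end{remark}

\begin{remark}
A direct product with $A\otimes I$ takes $\mathcal O(M^2N)$ operations and depth $\mathcal O(\log M)$. The usual fast $L1$ scheme reduces this cost. Let $T=1$ and $\omega=0$. For $\delta\le\tau_{\min}/2$, the kernel $\xi$ can be approximated on $[\tau_{\min},1]$ to accuracy $\delta$ by $\mathcal O(\log^2(1/\delta))$ exponentials \cite{JZ}. Using this approximation in $a_{nj}$, $j<n$, changes each entry of $A$ by at most $2\delta$. By Lemma \ref{lem:w}, the perturbation has $w$-norm at most $C\delta\tau_{\min}^{-3/2}$. Since $\|u\|_w\le\|u\|_D$, Theorems \ref{thm:main} and \ref{thm:nonlin} hold for the perturbed scheme when $\delta\le\tau_{\min}^{3/2}/C$. Each exponential leads to a linear recurrence, which can be evaluated by a parallel prefix. Apart from the spatial solves and the evaluations of $F_n$, an iteration then costs $\mathcal O(MN\log^2(1/\delta))$ operations.
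\end{remark}

If the product with $A$ is computed directly, a dense transform in time does not increase the order of the cost. The dependence on $\rho$ and $\beta$ can then be removed. We combine the weights \eqref{wdef} with a matching of the normal equations, in the spirit of \cite{PW,Sm,NS}. Put
\[
\hat A=A-2\omega I,\qquad\hat\Lambda=\Lambda+2,\qquad\hat L=\frac{\hat\Lambda^2}\mu(L+\omega I),\qquad\mathcal L=\hat A\otimes I+I\otimes\hat L .
\]
With $*$ denoting the adjoint for $\langle\cdot,\cdot\rangle_w$, define
\[
\mathcal N=\hat A^*\hat A\otimes I+I\otimes\hat L^2,\qquad\mathcal R=\tfrac23\mathcal N^{-1}\mathcal L^*,\qquad
\mathcal R_m=\mathcal R\sum_{i=0}^{m-1}(I-\mathcal L\mathcal R)^i .
\]
The matrix $\hat A^*\hat A$ has a $w$-orthonormal eigenbasis with eigenvalues $\sigma_k^2>0$. For real $y$ one has $(\sigma_k^2I+\hat L^2)^{-1}y=\sigma_k^{-1}\mathrm{Im}\,(\hat L-\mathrm i\sigma_kI)^{-1}y$. So $\mathcal N^{-1}$ is applied as in \eqref{steps}, with two dense transforms and $M$ independent complex shifted solves.

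\begin{theorem}\label{thm:dense}
Let $0<\beta<1$ and assume \eqref{mono}--\eqref{step}. Put $\kappa=(1-\mu^2/\hat\Lambda^2)^{1/2}$ and choose $m$ with $3^{-m}\le(1-\kappa)/4$. Then the map $\bm y\mapsto\bm y-\mathcal R_m\mathcal G(\bm y)$ is a contraction with factor $(1+\kappa)/2$ in the norm $\|(I\otimes\hat L^{-1/2})\mathcal L\bm e\|_w$. Its fixed point is the solution of \eqref{aao}. Both $m$ and the factor depend only on $\mu$ and $\Lambda$.
\end{theorem}
\pf By \eqref{energy}, $\langle\hat Av,v\rangle_w\ge0$. For each eigenvalue $\lambda$ of $\hat L$ we thus have
\[
\|\hat Av\|_w^2+\lambda^2\|v\|_w^2\le\|(\hat A+\lambda I)v\|_w^2\le2\big(\|\hat Av\|_w^2+\lambda^2\|v\|_w^2\big).
\]
Write $\|\bm e\|_\pm=\|(I\otimes\hat L^{\pm1/2})\bm e\|_w$. The left inequality gives $\|\bm e\|_+\le\|\mathcal L\bm e\|_-$. The two inequalities also show that the self-adjoint operator $\mathcal L\mathcal N^{-1}\mathcal L^*$ has spectrum in $[1,2]$. It commutes with $I\otimes\hat L$. Therefore $I-\mathcal L\mathcal R_m=(I-\mathcal L\mathcal R)^m$ has norm at most $3^{-m}$ with respect to $\|\cdot\|_-$.

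Relative to $L+\omega I$, the map $F_n+2\omega I$ is strongly monotone with constant $\mu$ and Lipschitz continuous with constant $\hat\Lambda$. Expanding the square gives
\[
\big|F_n(x)-F_n(y)+(2\omega I-\hat L)(x-y)\big|_{\hat L^{-1}}\le\kappa\,|x-y|_{\hat L}.
\]
For $\bm e=\bm y-\bm y'$ we can thus write $\mathcal G(\bm y)-\mathcal G(\bm y')=\mathcal L\bm e+\bm r$ with $\|\bm r\|_-\le\kappa\|\bm e\|_+\le\kappa\|\mathcal L\bm e\|_-$. The difference $\bm e^+$ of the images satisfies
\[
\|\mathcal L\bm e^+\|_-=\|(I-\mathcal L\mathcal R_m)\mathcal L\bm e-\mathcal L\mathcal R_m\bm r\|_-\le(\kappa+2\cdot3^{-m})\|\mathcal L\bm e\|_- ,
\]
which completes the proof.\eop

\section{Concluding remarks}\label{sec5}

Toeplitz structure is not needed for PinT preconditioning of the $L1$ scheme. After one scalar adjoint solve, a Haar basis adapted to the mesh decouples the preconditioner into $M$ shifted spatial problems. Under \eqref{mono}--\eqref{step}, the convergence factor in the weighted energy norm depends on the time mesh only through $\ln\rho$. This covers the graded steps that are treated by forward substitution in \cite{ZGO}, and the indefinite matrices proposed there for further study. In the indefinite case the weights can vary exponentially, which accounts for the term $\omega^{1/\beta}T$ in the maximum-norm bound.

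The analysis has some limits. The constants for the two Haar preconditioners are not optimized, and our bounds for them deteriorate as $\beta\to0$ or $\beta\to1$. All bounds depend on $\Lambda/\mu$, so degenerate or arbitrarily stiff nonlinearities are not covered uniformly. No numerical experiments are reported. We do not know whether the uniformity of Theorem \ref{thm:dense} can be attained with a transform of linear cost.

\end{document}
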